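# Streaming Fairness Layers with Zero Violation and Optimal Cube-Root Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

A fairness layer projects a batch of predictions onto a set of parity constraints. For streams of small batches, Troxell, Roemer and Montúfar (2026) replace the projection by a primal-dual rule. They bound its cumulative violation by $O(T^{3/4})$, but do not bound how much it distorts the predictions. We give a rule with no cumulative violation, at any time and on any stream. For independent, identically distributed data with a binding, regular constraint, its expected distortion exceeds that of the fairness layer applied in hindsight by $(C_*+o(1))T^{1/3}$. The constant $C_*$ is explicit and involves the first zero of the Airy function. The rule knows neither the distribution nor the horizon, and no horizon-free rule has a smaller constant, even if it knows the distribution. The same results hold for parity pooled over all individuals, with batches of size one.

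## 1 Introduction

### 1.1 Motivation

A deployed model releases predictions a few at a time and may be audited at any moment. Theorem 3.2 of Troxell et al. (2026) addresses this setting. It shows that the size-weighted average of the per-batch fairness gaps has limit superior at most the tolerance $\epsilon$, and its proof gives the bound $\epsilon+O(T^{-1/4})$.

Three questions remain. First, an audit at a finite time can fail. Second, the theorem says nothing about cost: projecting every batch also satisfies its conclusion, and the purpose of a streaming rule is to distort less than that. Third, fair batches need not be fair when pooled. Give score 1 to a batch with group labels $(1,1,0)$ and score 0 to a batch with labels $(1,0,0)$. Both batch gaps vanish, while the pooled gap is $1/3$.

### 1.2 Background

**Fairness at Inference Time.** Fairness shields (Cano et al., 2024) use dynamic programming to enforce parity of binary decisions at a fixed or periodic horizon. Energy shields (Cano et al., 2026) intervene more strongly as the running gap grows. They give high-probability guarantees after a burn-in and identify the long-run average cost. We also use feedback from the running gap.

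**Online Resource Allocation.** A fairness tolerance is a budget that is replenished over time. Dual descent has $O(\sqrt T)$ regret for online allocation (Balseiro et al., 2023), and re-solving has nearly logarithmic regret under regularity conditions (Li & Ye, 2022). Ao et al. (2024) and Chen et al. (2026) impose the budget on every prefix. The closest result is the $O(\log^2T)$ bound of Chen et al. for nondegenerate linear programs. Their policy needs the horizon: it saves at least order $\sqrt T$ units during the first half and spends them during the second. Our Lemma 3.1 is a version of the dual-price accounting in these papers.

**Drift Control.** Keeping a queue within a range $L$ under a strictly convex cost requires an excess cost of order at least $L^{-2}$ per step (Berry & Gallager, 2002; Neely, 2007; Qu & Varma, 2026). Kim & Randhawa (2018) obtain a related cube-root law in system size for steady-state pricing. Our exponent comes from the same balance. Our feedback function is the drift of the diffusion of Ferrari & Spohn (2005), and our lower bound uses the logarithmic transformation of stochastic control (Fleming, 1978).

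### 1.3 Goals for Advancement in Streaming Fairness

We seek three properties. (G1) Exact Fairness: the aggregate constraint holds at every time, on every stream. (G2) No Side Information: neither the horizon nor the distribution is an input. (G3) Optimal Distortion: the regret against the hindsight projection is as small as possible.

Per-batch projection meets (G1) and (G2) for the batch-averaged criterion, but has linear regret. The primal-dual rule meets (G2) and has regret of order $\sqrt T$ (Theorem 4.3). The polylogarithmic bounds above require the horizon. We know of no earlier result that combines (G1) and (G2) with $o(\sqrt T)$ regret in this setting.

### 1.4 Contributions

1. We reduce the violation bound of Troxell et al. from $O(T^{3/4})$ to zero, with regret $(C_*+o(1))T^{1/3}$ (Theorem 3.2).
2. We prove the same for pooled parity with individual arrivals, without any smoothness assumption on the scores (Theorem 3.3).
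3. We show that $C_*$ is optimal, and determine the exact gain from allowing a violation of order $T^{1/3}$ (Theorem 4.1).
4. We compute the leading term of the regret of the original primal-dual rule (Theorem 4.3).

## 2 The Streaming Fairness Layer

Fix $\epsilon>0$. At time $t$ a trained model supplies raw predictions $z_t$. An *online rule* releases $y_t$ using the data up to and including time $t$, and possibly independent randomness. It is not told when the stream ends. The *distortion* of an output $y$ is $c_t(y)=\|y-z_t\|^2$. We consider two criteria.

1. **Batch-averaged fairness** (Troxell et al., 2026). Batch $t$ has size $n_t$ and a convex gap function $v_t:\mathbb R^{n_t}\to[0,\infty)$. As in their theorem, $\{v_t\le\epsilon\}$ is nonempty. Put $x_t(y)=n_t(\epsilon-v_t(y))$ and $\Lambda_T=\sum_{t\le T}x_t(y_t)$, so that $-\Lambda_T$ is the cumulative violation. The criterion at time $T$ is
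$$
\Lambda_T\ge0,\qquad\text{that is,}\qquad \frac{\sum_{t\le T}n_tv_t(y_t)}{\sum_{t\le T}n_t}\le\epsilon. \tag{1}
$$

2. **Pooled fairness.** Individual $t$ has a group $g_t\in\{0,1\}$ and a score $z_t\in[0,1]$, and receives $y_t\in\mathbb R$. Let $N_{g,T}$ and $\bar y_{g,T}$ be the size and mean output of group $g$ up to time $T$. Put $G_T=\bar y_{1,T}-\bar y_{0,T}$, with $G_T=0$ until both groups have appeared. The criterion is
$$
|G_T|\le\epsilon. \tag{2}
$$
Batches of any size and composition can be processed one individual at a time.

Let $\mathrm{OPT}_T$ be the least total distortion of any outputs satisfying the criterion at time $T$ alone. This is the cost of one fairness layer applied to the whole stream in hindsight. The *regret* is
$$
R_T=\mathbb E\sum_{t\le T}c_t(y_t)-\mathbb E\,\mathrm{OPT}_T .
$$

For a price $\lambda\ge0$, the primal step of Troxell et al. is
$$
Y_t(\lambda)=\arg\min_y\{c_t(y)-\lambda x_t(y)\}. \tag{3}
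$$
Write $Q_t(\lambda)$ for the minimum value and $X_t(\lambda)=x_t(Y_t(\lambda))$. The assumptions below are used only for the statistical results, never for the fairness guarantees. In the batch model we assume:

**(A1)** The batches are i.i.d. For some constant $B$, we have $n_t\le B$ and $v_t(z_t)\le B$, the function $x_t$ is $B$-Lipschitz, and $z_t$ is within distance $B$ of $\{v_t\le\epsilon\}$.

**(A2)** The function $m(\lambda)=\mathbb EX_t(\lambda)$ has a zero $\lambda_*>0$, with $m(\lambda_*+\theta)=\kappa\theta+O(\theta^2)$ for some $\kappa>0$. Also $\sigma^2:=\mathbb EX_t(\lambda_*)^2>0$.

For example, take an affine gap $v(y)=|\langle a,y\rangle-a_0|$ with $a\ne0$, as in Troxell et al. Then
$$
X(\lambda)=n\epsilon-k(\lambda^\circ-\lambda)_+,\qquad k=n^2\|a\|^2/2,\quad \lambda^\circ=nv(z)/k .
$$
If the raw model is unfair, meaning $\mathbb E[nv(z)]>\epsilon\,\mathbb En$, then $\lambda_*$ exists and $\kappa=\mathbb E[k;\lambda^\circ>\lambda_*]>0$. The expansion in (A2) holds whenever $\mathbb P(|\lambda^\circ-\lambda_*|\le u)=O(u)$.

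In the pooled model we assume:

**(P)** The pairs $(g_t,z_t)$ are i.i.d. Group $g$ has probability $p_g>0$, score mean $\mu_g$ and score variance $\sigma_g^2$. The variances are not both zero, and $d:=|\mu_1-\mu_0|>\epsilon$.

For the analysis, label the groups so that $\mu_1>\mu_0$. Set
$$
\phi_g=\frac{2g-1}{p_g},\qquad \lambda_*=2p_0p_1(d-\epsilon),\qquad \kappa=\frac1{2p_0p_1},\qquad \sigma^2=\frac{\sigma_0^2}{p_0}+\frac{\sigma_1^2}{p_1}. \tag{4}
$$
The target means $\nu_g=\mu_g-\lambda_*\phi_g/2$ satisfy $\nu_1-\nu_0=\epsilon$. We linearize (2) by putting $x_t(y)=-\phi_{g_t}(y-\nu_{g_t})$, and define $\Lambda_T,Y_t,Q_t,X_t,m$ as before. Then
$$
Y_t(\lambda)=z_t-\lambda\phi_{g_t}/2,\qquad m(\lambda_*+\theta)=\kappa\theta,\qquad \mathbb EX_t(\lambda_*)^2=\sigma^2 .
$$
Thus (A2) holds, and $x_t$ is Lipschitz with $B=\max_g1/p_g$.

Let $-\omega=-2.3381\ldots$ be the largest zero of the Airy function $\mathrm{Ai}$. In both models define
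$$
\ell=\Big(\frac{3\sigma^4}{2\kappa\lambda_*}\Big)^{1/3},\qquad C_*=\omega\lambda_*\ell=\omega\Big(\frac{3\lambda_*^2\sigma^4}{2\kappa}\Big)^{1/3}. \tag{5}
$$

## 3 Algorithm and Aggregate Guarantees

Define
$$
\Delta_t(y)=c_t(y)-\lambda_*x_t(y)-Q_t(\lambda_*)\ge0,\qquad A_T=\sum_{t\le T}\mathbb E\Delta_t(y_t).
$$
The following lemma separates the two sources of regret.

**Lemma 3.1 (Regret Decomposition).** *Under (A1)–(A2), or under (P), every online rule with finite expected distortion satisfies*
$$
R_T=A_T+\lambda_*\mathbb E\Lambda_T+o(T^{1/3}).
$$

Appendix A.2 contains the proof. A rule pays for departing from the price $\lambda_*$, and it pays for tolerance left unspent. Informally, holding a reserve of size $L$ costs $T/L^2$ in the first term and $L$ in the second. This suggests a reserve of order $T^{1/3}$.

The price will depend on the reserve through
$$
h(u)=\frac{\mathrm{Ai}'(u-\omega)}{\mathrm{Ai}(u-\omega)},\qquad u>0 .
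$$
We shift $h$ slightly and continue it along its tangents. For $t\ge3$, let $\delta_t=(\log t)^{-3}$ and
$$
h_t(u)=h(w)+h'(w)\big(u-\sqrt{\delta_t}-w\big),\qquad u\in\mathbb R,
$$
where $w$ is the point of $[\delta_t,1/\delta_t]$ nearest to $u-\sqrt{\delta_t}$. Write $\Pi_I$ for projection onto an interval $I$.

**Algorithm 1 (Reserve-Controlled Inference).** The inputs are $\epsilon$ and a violation allowance $\beta\ge0$, which is $0$ by default. The *reserve* is $S_t=\Lambda_t+\beta t^{1/3}$. At each time $t$:

1. **Estimate.** With $\hat m(\lambda)=\frac1{t-1}\sum_{s<t}X_s(\lambda)$, put
$$
\hat\lambda=\min\big\{t,\ \inf\{\lambda\ge0:\hat m(\lambda)\ge0\}\big\},
$$
$$
\hat\sigma^2=\frac1{t-1}\sum_{s<t}X_s(\hat\lambda)^2,\qquad
\hat\kappa=\frac{\hat m(\hat\lambda+t^{-1/4})-\hat m(\hat\lambda)}{t^{-1/4}} .
$$
2. **Price.** If $t\le2$, or if an estimate is zero or undefined, put $\lambda_t=0$. Otherwise put
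$$
\hat L=\Big(\frac{3\hat\sigma^4t}{2\hat\kappa\hat\lambda}\Big)^{1/3},\qquad
\lambda_t=\Pi_{[0,2\hat\lambda]}\Big(\hat\lambda+\frac{\hat\sigma^2}{\hat\kappa\hat L}\,h_t\big(S_{t-1}/\hat L\big)\Big). \tag{6}
$$
3. **Propose** $Y_t(\lambda_t)$.
4. **Safeguard.** Release the point nearest to the proposal for which $S_t\ge0$.

**Theorem 3.2 (Aggregate Fairness at Every Time).** *On every stream, Algorithm 1 satisfies $-\Lambda_T\le\beta T^{1/3}$ for all $T$. In particular, for $\beta=0$, criterion (1) holds for all $T\ge1$. Under (A1)–(A2),*
$$
\lim_{T\to\infty}\frac{R_T}{T^{1/3}}=C_*-\lambda_*\beta .
$$

The pooled version of the algorithm needs only running sums. From the first $t-1$ individuals, compute the group frequencies $\hat p_g$ and the means and variances of the raw scores. Let $\hat s$ be the sign of $\hat\mu_1-\hat\mu_0$.

- In step 1, substitute these estimates in (4), with $(|\hat\mu_1-\hat\mu_0|-\epsilon)_+$ in place of $d-\epsilon$.
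- In step 2, use $(t-1)(\epsilon-\hat sG_{t-1})$ as the reserve.
- In step 3, propose $z_t-\hat s\lambda_t(2g_t-1)/(2\hat p_{g_t})$, or $z_t$ if $\lambda_t=0$.
- In step 4, release the nearest point for which $|G_t|\le\epsilon$.

**Theorem 3.3 (Pooled Fairness with Individual Arrivals).** *On every stream, the pooled algorithm satisfies $|G_T|\le\epsilon$ for all $T$. Under (P),*
$$
\lim_{T\to\infty}\frac{R_T}{T^{1/3}}=C_*=12^{1/3}\,\omega\,p_0p_1\,(d-\epsilon)^{2/3}\Big(\frac{\sigma_0^2}{p_0}+\frac{\sigma_1^2}{p_1}\Big)^{2/3}.
$$

Both theorems are proved in Appendix A.3. The safeguard alone gives the fairness statements. The substance is the regret formula, which shows that exact fairness at all times costs only $O(T^{-2/3})$ per round beyond the hindsight projection.

## 4 Properties of the Streaming Layer

We first show that neither the exponent nor the constant can be improved.

**Theorem 4.1 (Optimality).** *Consider any online rule. It may be randomized and may know the distribution.*

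1. *Under (A1)–(A2), if $\beta\ge0$ and $\mathbb E(-\Lambda_T-\beta T^{1/3})_+=o(T^{1/3})$, then $\limsup_TR_T/T^{1/3}\ge C_*-\lambda_*\beta$.*
2. *Under (P), if $|G_T|\le\epsilon$ almost surely for all $T$, then $\limsup_TR_T/T^{1/3}\ge C_*$.*

The proof is in Appendix A.4. Part 1 shows that an expected violation of $o(T^{1/3})$ gains nothing to leading order. The theorem concerns one rule evaluated at all large horizons, so it is consistent with polylogarithmic regret at a single announced horizon.

The analysis also gives the distribution of the fairness margin. In the pooled model write $S_T=T(\epsilon-G_T)$.

**Corollary 4.2 (Limit Law of the Reserve).** *Under the statistical assumptions of Theorem 3.2 or 3.3, the algorithm's scaled reserve $S_T/(\ell T^{1/3})$ converges in distribution to the law with density proportional to $\mathrm{Ai}(u-\omega)^2$ on $(0,\infty)$.*

Finally, we compare with the two branches of the algorithm of Troxell et al.

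**Theorem 4.3 (Regret of the Earlier Rules).** *Assume (A1)–(A2) and fix $\eta>0$. The primal-dual rule*
$$
y_t=Y_t(\lambda_t),\qquad \lambda_1=0,\qquad \lambda_{t+1}=\big(\lambda_t-\eta t^{-1/2}X_t(\lambda_t)\big)_+
$$
*has $R_T=(\eta\sigma^2/2+o(1))\sqrt T$. Any rule with $v_t(y_t)\le\epsilon$ for all $t$ has $R_T=\Omega(T)$.*

The proof is in Appendix A.5. Algorithm 1 therefore improves on the primal-dual rule in both fairness and distortion.

## 5 Conclusion

Aggregate fairness can be enforced at every time, and the optimal horizon-free cost of doing so is $C_*T^{1/3}$ beyond the hindsight projection. The regret statements are asymptotic, for a fixed distribution with one strictly binding constraint, and we report no experiments. We leave open the exact constant for several simultaneously binding constraints and the boundary case $\lambda_*=0$.

## Impact Statement

The guarantee concerns only the chosen parity statistic. The algorithm uses protected attributes at inference time, and identical individuals may receive different outputs depending on when they arrive. Both facts should be considered before deployment.

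## A Proofs

### A.1 Preliminaries

Positive constants $c,C$ may change from line to line and do not depend on time. Put $\zeta_t=X_t(\lambda_*)$, $q(\lambda)=\mathbb EQ_t(\lambda)$ and $L_t=\ell t^{1/3}$. The $\zeta_t$ are i.i.d., bounded and centered, with variance $\sigma^2$. By (5),
$$
\frac{\sigma^4}{2\kappa L_t^2}=\frac{\lambda_*\ell}3\,t^{-2/3}. \tag{7}
$$

An event indexed by $T$ holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(T^{-j})$ for every $j$. We write $V=\tilde O(T^a)$ if $|V|\le T^a\log^CT$ w.o.p. If also $\mathbb EV^2$ is polynomially bounded, then $\mathbb E|V|=O(T^a\log^CT)$. A statement that holds w.o.p. at time $t$ holds w.o.p. simultaneously for all $t\in[\sqrt T,T]$, by a union bound.

We use the Hoeffding and Azuma inequalities, and the following theorem of Komlós et al. (1976). Bounded, centered i.i.d. variables $\zeta_i$ with variance $\sigma^2>0$ can be coupled with a standard Brownian motion $\mathcal B$ so that, for all $n\ge2$ and $x>0$,
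$$
\mathbb P\Big(\max_{j\le n}\Big|\sum_{i\le j}\zeta_i-\sigma\mathcal B_j\Big|>C\log n+x\Big)\le Ce^{-cx}. \tag{8}
$$

**Lemma A.1 (Price Response).** *In both models:*

*(a) $Y_t$ is $B/2$-Lipschitz, $X_t$ is nondecreasing and $B^2/2$-Lipschitz, and $Q_t'=-X_t$.*

*(b) $\Delta_t(y)\ge\|y-Y_t(\lambda_*)\|^2\ge(x_t(y)-\zeta_t)^2/B^2$. The first inequality is an equality in the pooled model.*

*(c) For $\theta\ge-\lambda_*$, we have $\Delta_t(Y_t(\lambda_*+\theta))\le C\theta^2$. Both $\mathbb E\Delta_t(Y_t(\lambda_*+\theta))$ and $q(\lambda_*)-q(\lambda_*+\theta)$ equal $\kappa\theta^2/2+O(|\theta|^3)$.*

*Proof.* Since $x_t$ is concave, strong convexity gives
$$
c_t(y)-\lambda x_t(y)\ge Q_t(\lambda)+\|y-Y_t(\lambda)\|^2,
$$
with equality if $x_t$ is affine. This proves (b). Applying it at two prices and adding gives
$$
2\|Y_t(\lambda')-Y_t(\lambda)\|^2\le(\lambda'-\lambda)\big(X_t(\lambda')-X_t(\lambda)\big)\le B|\lambda'-\lambda|\,\|Y_t(\lambda')-Y_t(\lambda)\| .
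$$
The monotonicity and Lipschitz bounds follow. The continuous function $-X_t$ is a supergradient of the concave function $Q_t$, so it is its derivative. Consequently
$$
\Delta_t(Y_t(\lambda_*+\theta))=\int_0^\theta\big[X_t(\lambda_*+\theta)-X_t(\lambda_*+u)\big]du,\qquad
q(\lambda_*)-q(\lambda_*+\theta)=\int_0^\theta m(\lambda_*+u)\,du .
$$
As $m$ is Lipschitz, the expansion in (A2) holds for all $\theta\ge-\lambda_*$, and (c) follows. ∎

**Lemma A.2 (Estimates).** *At time $t$, both $\hat\lambda-\lambda_*$ and $\hat\sigma^2-\sigma^2$ are $\tilde O(t^{-1/2})$, and $\hat\kappa-\kappa=\tilde O(t^{-1/4})$. In the batch model, $\hat m(\hat\lambda)=0$ w.o.p. In the pooled model, $\hat s=1$ w.o.p. and $\hat p_g-p_g=\tilde O(t^{-1/2})$.*

*Proof.* The pooled case follows directly from Hoeffding's inequality. In the batch model, $X_s$ and $X_s^2$ are uniformly bounded and Lipschitz on $[0,\lambda_*+1]$. Hoeffding's inequality on a $1/t$-net shows that their empirical means are uniformly within $\tilde O(t^{-1/2})$ of their expectations. Since $\hat m$ is continuous and nondecreasing, (A2) places its first zero within $\tilde O(t^{-1/2})$ of $\lambda_*$. The bound on $\hat\sigma^2$ follows. Finally, (A2) gives $\hat m(\hat\lambda+t^{-1/4})=\kappa t^{-1/4}+\tilde O(t^{-1/2})$. ∎

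We next record properties of $h$. Let $\psi(u)=\mathrm{Ai}(u-\omega)$. Then $\psi(0)=0$, $\psi>0$ on $(0,\infty)$, and $\psi''=(u-\omega)\psi$. Differentiation verifies the identity
$$
\psi'(u)^2-(u-\omega)\psi(u)^2=\int_u^\infty\psi^2 . \tag{9}
$$
Hence
$$
h'+h^2=u-\omega,\qquad h'(u)=-\psi(u)^{-2}\int_u^\infty\psi^2<0. \tag{10}
$$
As $u\to0$, we have $h\sim1/u$ and $h'\sim-1/u^2$. As $u\to\infty$, the standard asymptotic $\mathrm{Ai}'(u)/\mathrm{Ai}(u)\sim-\sqrt u$ gives $h\sim-\sqrt u$. L'Hôpital's rule in (10) then gives $h'\sim-1/(2\sqrt u)$.

Let $U$ have density proportional to $\psi^2$ on $(0,\infty)$. Integration by parts gives $\mathbb Eh(U)^2=\omega-\mathbb EU$. Integrating (9) gives $\mathbb Eh(U)^2+\omega-\mathbb EU=\mathbb EU$. Therefore
$$
\mathbb EU=2\omega/3,\qquad \mathbb Eh(U)^2=\omega/3. \tag{11}
$$

**Lemma A.3 (Feedback Function).** *For large $t$, with $\delta=\delta_t$:*

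*(a) $-C\delta^{-2}\le h_t'\le-c\sqrt\delta$ on $\mathbb R$. Treating $t$ as real, $|h_t(u)|+t|\partial_th_t(u)|\le(1+|u|)\log^Ct$.*

*(b) $h_t(u)\ge c\delta^{-3/2}$ for $u\le\sqrt\delta/2$, and $h_t(u)\le-c$ for $u\ge\omega+1$.*

*(c) Let $U_t$ have the law $\pi_t$ with density proportional to $\exp(2\int_0^uh_t)$ on $\mathbb R$. Then $U_t=\tilde O(1)$, and each moment of $U_t$ is bounded by a power of $\log t$. Moreover, $U_t\to U$ in distribution, $\mathbb EU_t\to2\omega/3$, and $\mathbb Eh_t(U_t)^2\to\omega/3$.*

*Proof.* The bounds on $h_t'$ follow from (10) and the asymptotics above. Since $h''=1-2hh'$, the functions $h,h',h''$ are bounded by powers of $1/\delta$ on $[\delta,1/\delta]$. Together with $t|\partial_t\delta_t|\le3$, this proves (a).

For $u\le\sqrt\delta/2$, we have $h_t(u)\ge|h'(\delta)|\sqrt\delta/2$. For $u\ge\omega+1$, we have $h_t(u)\le h(\omega)=\mathrm{Ai}'(0)/\mathrm{Ai}(0)<0$. This proves (b).

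For (c), scale the unnormalized density so that it equals $\psi(u-\sqrt\delta)^2$ when $u-\sqrt\delta\in[\delta,1/\delta]$. At distance $s$ to the left of this range, it is at most $C\delta^2e^{-s/\delta}$, while $|h_t|\le C(\delta^{-1}+s\delta^{-2})$. The left tail therefore contributes $O(\delta)$ to the integrals of $1$, $|u|$ and $h_t^2$. At distance $s$ to the right, the density is at most $\psi(1/\delta)^2e^{-s}$. Since $\psi(1/\delta)$ decays faster than any power of $\delta$, the right tail contributes $o(1)$. The three limits now follow from (11).

Finally, the mode $u_t$ is bounded and the normalizing constant converges to a positive number. By (a), the density is at most $C\exp(-c\sqrt\delta(u-u_t)^2)$. This gives the tail and moment bounds. ∎

### A.2 Proof of Lemma 3.1

For any outputs, the definition of $\Delta_t$ gives
$$
\sum_{t\le T}c_t(y_t)=\sum_{t\le T}Q_t(\lambda_*)+\sum_{t\le T}\Delta_t(y_t)+\lambda_*\Lambda_T. \tag{12}
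$$
It suffices to show that $\mathbb E\,\mathrm{OPT}_T=Tq(\lambda_*)+o(T^{1/3})$.

**Step 1: Batch model.** Feasible outputs have $\Lambda_T\ge0$, so $\mathrm{OPT}_T\ge\sum_tQ_t(\lambda_*)$. Conversely, compute $\hat\lambda$ from all $T$ batches and take $y_t=Y_t(\hat\lambda)$. By Lemmas A.2 and A.1(c), $\Lambda_T=0$ w.o.p. and $\sum_t\Delta_t(y_t)=\tilde O(1)$. Thus $\mathrm{OPT}_T-\sum_tQ_t(\lambda_*)=\tilde O(1)$. This difference is always $O(T)$ by (A1), so its expectation is polylogarithmic.

**Step 2: Pooled model.** Let $\bar z_{g,T}$ be the raw group means. When both groups have appeared, the hindsight projection shifts each group by a constant, and
$$
\mathrm{OPT}_T=\frac{N_{0,T}N_{1,T}}T\big(|\bar z_{1,T}-\bar z_{0,T}|-\epsilon\big)_+^2 .
$$
W.o.p. the absolute value and positive part can be dropped. Conditioning on the group labels then gives $\mathbb E\,\mathrm{OPT}_T=Tp_0p_1(d-\epsilon)^2+O(1)$. Also $q(\lambda_*)=\lambda_*^2\,\mathbb E\phi_{g_t}^2/4=p_0p_1(d-\epsilon)^2$. ∎

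We also need to control the linearization in the pooled model.

**Lemma A.4 (Linearization Error).** *Under (P), there are events $E_T$, depending only on the data and holding w.o.p., such that every online rule with finite expected distortion satisfies, for large $T$,*
$$
\mathbb E\big[|\Lambda_T-T(\epsilon-G_T)|;E_T\big]+\mathbb E\big[|\Lambda_T|;E_T^c\big]\le C\big(1+\sqrt{A_T}\big)\log^2T .
$$

*Proof.* Let $E_T$ be the event that, for both $g$,
$$
|N_{g,T}-p_gT|\le\sqrt T\log T,\qquad |\bar z_{g,T}-\mu_g|\le T^{-1/2}\log T .
$$
Put $D=\sum_{t\le T}(y_t-Y_t(\lambda_*))^2$, so that $\mathbb ED=A_T$. Since $Y_t(\lambda_*)-\nu_{g_t}=z_t-\mu_{g_t}$, Cauchy–Schwarz gives $|\bar y_{g,T}-\nu_g|\le CT^{-1/2}(\log T+\sqrt D)$ on $E_T$. Because $\nu_1-\nu_0=\epsilon$,
$$
T(\epsilon-G_T)-\Lambda_T=\sum_g(2g-1)\Big(\frac{N_{g,T}}{p_g}-T\Big)(\bar y_{g,T}-\nu_g).
$$
This bounds the first expectation. For the second, use $|\Lambda_T|\le CT+C\sqrt{TD}$ and Cauchy–Schwarz. ∎

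### A.3 Proof of Theorems 3.2 and 3.3 and Corollary 4.2

**Step 1: Fairness on every stream.** In the batch model, suppose $S_{t-1}\ge0$. The outputs giving $S_t\ge0$ form a closed convex set that contains $\{v_t\le\epsilon\}$. The safeguard is therefore well defined, and induction proves the claim.

In the pooled model, suppose $|G_{t-1}|\le\epsilon$. The outputs giving $|G_t|\le\epsilon$ form a closed interval. It contains the past mean of the arriving group if that group has appeared, and otherwise the past mean of the other group. At $t=1$ it is $\mathbb R$. Induction again proves the claim.

Since $\lambda_t\le2\hat\lambda\le4\hat p_0\hat p_1$, pooled proposals lie in $[-2,3]$. Each output equals the proposal or lies between it and a past group mean. Hence all pooled outputs lie in $[-2,3]$.

**Step 2: A common recursion.** From now on the statistical assumptions are in force. In both models $X_t(\lambda_t)$ is uniformly bounded. For batches, this is because $-B^2\le X_t(0)\le X_t(\lambda)\le B\epsilon$. Also $S_t\le Ct$, and $\lambda_t$ and $\|y_t-z_t\|$ are polynomially bounded in $t$.

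We claim that w.o.p.
$$
S_t=\Pi_{[0,H_t]}\big(S_{t-1}+X_t(\lambda_t)+\xi_t+r_t\big),\qquad r_t=\tilde O(t^{-1/2}), \tag{13}
$$
where $\xi_t$ is a bounded martingale difference, and that the safeguard leaves the proposal unchanged when $0<S_t<H_t$.

For batches, take $H_t=\infty$, $\xi_t=0$ and $r_t=\beta(t^{1/3}-(t-1)^{1/3})$. An infeasible proposal is projected to a point with $S_t=0$, by continuity of $x_t$.

In the pooled model, take $S_t=t(\epsilon-G_t)$ and $H_t=2\epsilon t$. The algorithm uses this reserve whenever $\hat s=1$. Once both groups have appeared, releasing $y$ gives
$$
S_t-S_{t-1}=\epsilon-G_{t-1}-(2g_t-1)\frac t{N_{g_t,t}}\,(y-\bar y_{g_t,t-1}).
$$
This is affine and strictly monotone in $y$, so the safeguard clips $S_t$ to $[0,H_t]$. The proposal is $Y_t(\lambda_t)+\tilde O(t^{-1/2})$, and $t/N_{g,t}=1/p_g+\tilde O(t^{-1/2})$. We obtain (13) with
$$
\xi_t=\phi_{g_t}(\bar y_{g_t,t-1}-\nu_{g_t})-\sum_gp_g\phi_g(\bar y_{g,t-1}-\nu_g), \tag{14}
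$$
because the sum in (14) equals $G_{t-1}-\epsilon$. We put $\xi_t=0$ if a group has not appeared before time $t$.

**Step 3: The safeguard is almost never used.** Fix a large $T$, and write $L=L_T$ and $\delta=\delta_T$. The price $\lambda_t$ depends only on the past. By Azuma's inequality, w.o.p. for all $s<T$,
$$
\Big|\sum_{t=s+1}^T\big(X_t(\lambda_t)-m(\lambda_t)+\xi_t\big)\Big|\le\sqrt{T-s}\,\log T. \tag{15}
$$
Work on the event that (15) holds and that (13) and Lemma A.2 hold throughout $[\sqrt T,T]$.

*Upper bound.* Suppose $t\in[\sqrt T,T]$ and $S_{t-1}\ge2\omega L$. By (6) and Lemma A.3(b), $\lambda_t\le\lambda_*-ct^{-1/3}$. Monotonicity of $m$ and (A2) give $m(\lambda_t)+r_t\le-c/L$.

If $S_t\ge2\omega L$ throughout $[\sqrt T,T]$, the lower clip in (13) is inactive there, and
$$
S_T\le C\sqrt T+\sqrt T\log T-cT/L<0,
$$
which is impossible. So there is a last $s\in[\sqrt T,T]$ with $S_s<2\omega L$. If $s<T$, then $S_{s+1}\le2\omega L+C$, and we sum (13) from $s+2$ to $T$. In either case,
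$$
S_T\le2\omega L+C+\max_{n\ge0}\big(\sqrt n\log T-cn/L\big)\le CL\log^2T .
$$

*Lower bound.* Put $M=\sqrt\delta L/4$. Suppose $t\in[T/2,T]$ and $S_{t-1}\le M$. Then $S_{t-1}/\hat L\le\sqrt{\delta_t}/2$, so Lemma A.3(b) gives
$$
m(\lambda_t)+r_t\ge\alpha:=c\delta^{-3/2}/L .
$$
The upper clip is inactive at times with $S_t\le M$. If $S_t\le M$ throughout $[T/2,T]$, then $S_T\ge\alpha T/3-\sqrt T\log T>M$, a contradiction. Summing from the last time at which the reserve exceeds $M$ gives
$$
S_T\ge M-C-\max_{n\ge0}\big(\sqrt n\log T-\alpha n\big)\ge M-C-\frac{\log^2T}{4\alpha}>0 .
$$
Here we used $\alpha^{-1}\log^2T=O(M\delta\log^2T)=o(M)$.

Thus w.o.p. $0<S_T<H_T$, the proposal is released unchanged, and $S_T=\tilde O(T^{1/3})$. By (6) and Lemma A.3(a), the price is w.o.p. not clipped, and
$$
\lambda_T-\lambda_*=\tilde O(T^{-1/3}). \tag{16}
$$

In the pooled model, it follows that $y_t-Y_t(\lambda_*)=\tilde O(t^{-1/3})$. Average this over the members of group $g$ with $t\in[\sqrt T,T]$, and use boundedness for earlier $t$. With Hoeffding's inequality for the raw means, this gives $\bar y_{g,T}-\nu_g=\tilde O(T^{-1/3})$.

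**Step 4: Freezing the parameters.** Let $W=\lfloor T^{3/4}\rfloor$, $T_0=T-W$ and $b(s)=\sigma^2L^{-1}h_T(s/L)$. For $T_0<t\le T$, the quantities $\hat\sigma^2,\hat\kappa,\hat L,t$ have relative errors $\tilde O(T^{-1/4})$ from $\sigma^2,\kappa,L,T$. Lemmas A.2 and A.3(a), followed by (A2) and (16), give
$$
\lambda_t-\lambda_*=b(S_{t-1})/\kappa+\tilde O(T^{-1/2}),\qquad m(\lambda_t)=b(S_{t-1})+\tilde O(T^{-1/2}). \tag{17}
$$

Consider the martingale differences $X_t(\lambda_t)-m(\lambda_t)-\zeta_t+\xi_t$. By Lemma A.1(a), (14) and Step 3, they are bounded in absolute value by predictable quantities that are $\tilde O(T^{-1/3})$. Stop their sum when a predictable bound exceeds $T^{-1/3}\log^CT$, and apply Azuma's inequality. Their partial sums over the window are then $\tilde O(T^{1/24})$.

The errors in (17) and the terms $r_t$ sum to $\tilde O(WT^{-1/2})$. Hence, uniformly in $0\le j\le W$,
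$$
S_{T_0+j}=S_{T_0}+\sum_{t=T_0+1}^{T_0+j}\big(b(S_{t-1})+\zeta_t\big)+\tilde O(T^{1/4}). \tag{18}
$$

**Step 5: Comparison with a stationary diffusion.** Enlarge the probability space so that (8) holds for $\zeta_{T_0+1},\dots,\zeta_T$. Put $\bar S_\tau=S_{T_0+\lfloor\tau\rfloor}$ for $0\le\tau\le W$. Brownian oscillations on unit intervals are $\tilde O(1)$, so (18) becomes
$$
\bar S_\tau=\bar S_0+\int_0^\tau b(\bar S_u)\,du+\sigma\mathcal B_\tau+e_\tau,\qquad e^*:=\sup_{\tau\le W}|e_\tau|=\tilde O(T^{1/4}).
$$

Let $Z$ solve $dZ_\tau=b(Z_\tau)\,d\tau+\sigma\,d\mathcal B_\tau$, with $Z_0/L\sim\pi_T$ independent of $\mathcal B$. The drift is globally Lipschitz, and the invariant density is proportional to $\exp(2\sigma^{-2}\int b)$. Therefore $Z$ is stationary, and $U_T:=Z_W/L$ has law $\pi_T$.

We compare the two processes path by path. The function $F=\bar S-e-Z$ is absolutely continuous, with
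$$
F'=b(Z+F+e)-b(Z)\quad\text{almost everywhere.}
$$
By Lemma A.3(a), $b'\le-\rho$, where $\rho=c\sqrt\delta/L^2$. Thus $F'\le-\rho(F-e^*)$ when $F>e^*$, and the symmetric inequality holds when $F<-e^*$. It follows that $|F_W|\le e^*+|F_0|\exp(-\rho W)$. Since $F_0=\tilde O(L)$ and $\rho W\ge cT^{1/12}(\log T)^{-3/2}$,
$$
S_T/L=U_T+\tilde O(T^{-1/12}). \tag{19}
$$
With Lemma A.3(c), this proves Corollary 4.2.

**Step 6: The regret.** Taking expectations in (19) gives
$$
\mathbb ES_T=(2\omega/3+o(1))\,\ell T^{1/3}.
$$
Since $|S_T-S_{T-1}|\le C$ w.o.p., equations (17) and (19) and Lemma A.3(a) give
$$
\lambda_T-\lambda_*=\frac{\sigma^2}{\kappa L}\Big(h_T(U_T)+\tilde O(T^{-1/12})\Big).
$$

In the batch model, $\Delta_T(y_T)=\Delta_T(Y_T(\lambda_T))$ w.o.p. In the pooled model, the two sides differ by $\tilde O(T^{-5/6})$, by Lemma A.1(b) and (16). Condition on the past and apply Lemma A.1(c), Lemma A.3(c) and (7):
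$$
\mathbb E\Delta_T(y_T)=\frac\kappa2\,\mathbb E(\lambda_T-\lambda_*)^2+o(T^{-2/3})
=\Big(\frac\omega3+o(1)\Big)\frac{\lambda_*\ell}3\,T^{-2/3}.
$$
Summing gives $A_T=(C_*/3+o(1))T^{1/3}$.

In the batch model, $\Lambda_T=S_T-\beta T^{1/3}$. In the pooled model, take $\beta=0$; then Lemma A.4 gives $\mathbb E\Lambda_T=\mathbb ES_T+o(T^{1/3})$. By Lemma 3.1, in both models
$$
R_T=\big(C_*/3+2C_*/3-\lambda_*\beta+o(1)\big)T^{1/3}.
$$
∎

### A.4 Proof of Theorem 4.1

We may assume that $R_T\le CT^{1/3}$ for all large $T$, since otherwise there is nothing to prove. In particular, every $A_T$ is finite. Put $P_t=\Lambda_t+\beta t^{1/3}$, with $\beta=0$ in the pooled model, and write $u_-=\max\{-u,0\}$.

**Step 1: A priori bounds.** We claim that
$$
\mathbb E(P_T)_-=o(T^{1/3}),\qquad A_T=O(T^{1/3}),\qquad \mathbb E|P_T|=O(T^{1/3}). \tag{20}
$$
For batches, the first bound is the hypothesis. In the pooled model, $G_T\le\epsilon$ and Lemma A.4 give $\mathbb E(P_T)_-\le C(1+\sqrt{A_T})\log^2T$. Lemma 3.1 then gives $A_T\le CT^{1/3}+C\sqrt{A_T}\log^2T$. Hence $A_T=O(T^{1/3})$, and the first bound follows. In both models, the other two bounds follow from the first and Lemma 3.1.

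**Step 2: A test function.** Fix $\gamma\in(0,1)$, and choose $J\ge1$ with $|h'|\le\gamma$ on $[J,\infty)$. Take a smooth nondecreasing function $\chi:\mathbb R\to(0,\infty)$ with compactly supported derivative, such that $\chi(u)=u+2\gamma$ on $[-\gamma,J]$ and $\chi(u)\le u+2\gamma$ for $u\ge J$.

Put $f=h\circ\chi$ and $\Gamma(u)=\int_0^uf$. Then $f,f',f''$ are bounded, and for some constant $K$,
$$
f'(u)+f(u)^2\le u-\omega+3\gamma+Ku_-\qquad(u\in\mathbb R). \tag{21}
$$
On $[-\gamma,J]$, this follows from (10). For $u\ge J$, use $f'\le0$ and $f^2=\chi-\omega-h'(\chi)$. For $u\le-\gamma$, the left side is bounded, so a large $K$ suffices.

**Step 3: One round.** Let $t$ be large. Abbreviate $L=L_t$, $u=P_{t-1}/L$, $x=x_t(y_t)$ and $\Delta=\Delta_t(y_t)$. Consider the Taylor remainder
$$
\mathcal R(a)=\Gamma(u+a/L)-\Gamma(u)-f(u)a/L .
$$
It satisfies $|\mathcal R'(a)|\le C|a|/L^2$ and $\mathcal R(\zeta_t)=f'(u)\zeta_t^2/(2L^2)+O(L^{-3})$.

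We have $P_t-P_{t-1}=x+O(t^{-2/3})$. Write this increment as $\zeta_t+e$. Lemma A.1(b) gives $e^2\le C\Delta+Ct^{-4/3}$, so
$$
|\mathcal R(\zeta_t+e)-\mathcal R(\zeta_t)|\le\frac{C(|e|+e^2)}{L^2}\le C\Big(\frac{e^2}L+\frac1{L^3}\Big)\le C\Big(\frac\Delta L+\frac1t\Big).
$$
Consequently, with no bound required on the rule's output,
$$
\Gamma(P_t/L)-\Gamma(u)\le\frac{f(u)x}L+\frac{f'(u)\zeta_t^2}{2L^2}+C\Big(\frac\Delta L+\frac1t\Big). \tag{22}
$$

Let $\theta=\sigma^2f(u)/(\kappa L)$, which exceeds $-\lambda_*$ for large $t$. The definition of $Q_t$ gives
$$
\theta x\le\Delta+Q_t(\lambda_*)-Q_t(\lambda_*+\theta).
$$
The variable $u$ is independent of the data at time $t$. Lemma A.1(c) therefore gives
$$
\mathbb E[\theta x]\le\mathbb E\Delta+\frac{\sigma^4}{2\kappa L^2}\,\mathbb Ef(u)^2+O(1/t).
$$

By (20), replacing $\Gamma(u)$ by $\Gamma(P_{t-1}/L_{t-1})$ changes its expectation by $O(1/t)$. Put $\Phi_t=(\sigma^2/\kappa)\,\mathbb E\Gamma(P_t/L_t)$. Multiplying (22) by $\sigma^2/\kappa$ and using (7), we obtain
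$$
\Phi_t-\Phi_{t-1}\le\Big(1+\frac C{L_t}\Big)\mathbb E\Delta_t(y_t)+\frac{\lambda_*\ell}3\,t^{-2/3}\,\mathbb E\big[f'(u)+f(u)^2\big]+\frac Ct. \tag{23}
$$

**Step 4: Summation.** Let $\bar s=\limsup_T\mathbb EP_T/T^{1/3}$, which is finite by (20). By (20) and (21), the last expectation in (23) is at most $\bar s/\ell-\omega+3\gamma+o(1)$. Also by (20), $\Phi_T=O(1)$ and $\sum_{t\le T}\mathbb E\Delta_t(y_t)/L_t=o(T^{1/3})$. Summing (23) gives
$$
\liminf_T\frac{A_T}{T^{1/3}}\ge\lambda_*\ell(\omega-3\gamma)-\lambda_*\bar s .
$$
By Lemma 3.1,
$$
\limsup_T\frac{R_T}{T^{1/3}}\ge\liminf_T\frac{A_T}{T^{1/3}}+\lambda_*(\bar s-\beta)\ge\lambda_*\ell(\omega-3\gamma)-\lambda_*\beta .
$$
Let $\gamma\to0$. ∎

### A.5 Proof of Theorem 4.3

Put $\eta_t=\eta/\sqrt t$ and $\theta_t=\lambda_t-\lambda_*$. Recall that $X_t(\lambda)$ is uniformly bounded.

**Step 1: The price concentrates.** Fix $\rho\in(0,\lambda_*/4)$. By Azuma's inequality, w.o.p. for all $s<T$,
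$$
\Big|\sum_{t=s}^{T-1}\eta_t\big(X_t(\lambda_t)-m(\lambda_t)\big)\Big|\le\Big(\sum_{t=s}^{T-1}\eta_t^2\Big)^{1/2}\log T .
$$
Suppose $|\theta_T|>\rho$. Let $[s,T]$ be the maximal interval on which $|\theta_t|>\rho$ and $\theta_t$ has constant sign. Then $|\theta_s|\le\rho+C\eta_s$. On this interval, $m(\lambda_t)$ has the sign of $\theta_t$ and magnitude at least some $c_\rho>0$. Truncation at zero can only reduce $|\theta_t|$. Hence
$$
|\theta_T|\le\rho+C\eta_s+\Big(\sum_{t=s}^{T-1}\eta_t^2\Big)^{1/2}\log T-c_\rho\sum_{t=s}^{T-1}\eta_t .
$$
For large $T$, the right side is negative if $s\le T/2$. Otherwise it is at most $\rho+O(T^{-1/2}\log^2T)$. So $|\theta_T|\le2\rho$ w.o.p., for every such $\rho$.

Since $|\theta_t|\le C\sqrt t$ always, it follows that
$$
\mathbb E\theta_t^2\to0,\qquad \mathbb EX_t(\lambda_t)^2\to\sigma^2,\qquad \mathbb E|\theta_t|^3\le2\rho\,\mathbb E\theta_t^2+O(t^{-2}).
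$$
Moreover, the truncation is w.o.p. inactive.

**Step 2: The two regret terms.** Taking expectations in the update and in its square gives
$$
\mathbb EX_t(\lambda_t)=\frac{\mathbb E\theta_t-\mathbb E\theta_{t+1}}{\eta_t}+O(t^{-2}),
$$
$$
\mathbb E[\theta_tm(\lambda_t)]=\frac{\mathbb E\theta_t^2-\mathbb E\theta_{t+1}^2}{2\eta_t}+\frac{\eta_t}2\,\mathbb EX_t(\lambda_t)^2+O(t^{-2}).
$$
For any sequence $a_t\to0$, summation by parts gives $\sum_{t\le T}\sqrt t\,(a_t-a_{t+1})=o(\sqrt T)$. Therefore
$$
\mathbb E\Lambda_T=o(\sqrt T),\qquad \sum_{t\le T}\mathbb E[\theta_tm(\lambda_t)]=(\eta\sigma^2+o(1))\sqrt T .
$$
By (A2) and Lemma A.1(c), both $\mathbb E[\theta_tm(\lambda_t)]$ and $2\,\mathbb E\Delta_t(y_t)$ equal $\kappa\,\mathbb E\theta_t^2+O(\mathbb E|\theta_t|^3)$. As $\rho$ can be arbitrarily small, $A_T=(\eta\sigma^2/2+o(1))\sqrt T$. Lemma 3.1 gives the first claim.

**Step 3: Per-batch fairness.** If the expected distortion is infinite, there is nothing to prove. Otherwise, $x_t(y_t)\ge0$ for all $t$ implies $\Lambda_T\ge0$, and Lemma A.1(b) gives $A_T\ge T\,\mathbb E(\zeta_1)_-^2/B^2$. This expectation is positive because $\zeta_1$ is centered and has positive variance. Lemma 3.1 gives $R_T=\Omega(T)$. ∎
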